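# Votes of Small Weighted Automata Cannot Exactly Recognize the Language of a Random DFA

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods for regular languages represent the target as a weighted vote of automata, in the hope that the voters can be much smaller than the target. We prove that this hope fails for almost every target, even if the voters have arbitrary real weights and the vote is nonlinear.

Fix an alphabet with at least two letters and draw an $n$-state DFA uniformly at random. With high probability, every finite collection of real weighted automata that recognizes its language exactly, through any semialgebraic decision rule, has a member with $\Omega(n)$ states. This is optimal up to a constant factor. We assume nothing about the number of voters, their precision, the margin or the size of the rule. The bound applies to probabilistic automata with unbounded error and to the block size of single-layer linear recurrent networks with ReLU readouts. It also holds over finite fields with arbitrary decision rules. In contrast, components with $O(n^{4/5})$ states suffice with high probability if they are connected in series.

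**Keywords:** regular language, random automaton, weighted automaton, linear separability, state complexity

## 1. Introduction

We first describe the problem and then the ideas behind its solution.

### 1.1 Background

Kontorovich and Nadler (2009) proposed to learn a regular language as the sign of a linear combination of DFAs. Their example is divisibility by ten, which is a vote of the tests for two and five. They noted that their method is most useful when the target decomposes into simpler concepts, and they asked how it behaves on uniformly random automata. Hyperplanes of rational kernels (Cortes et al., 2007) have the same form, with weighted automata as voters.

Real weights can save many states. A rotation of the plane counts modulo any integer, and probabilistic automata (Rabin, 1963) can be nearly exponentially smaller than DFAs even with bounded error (Ambainis, 1996). Collections of small weighted automata have also returned as block-diagonal linear recurrent networks (Fan et al., 2024). Are such savings available for typical languages, or only for specially structured ones?

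Counting does not answer this. A weighted automaton with $m$ states has $O(m^2)$ parameters, so counting arguments stop near $m=\sqrt n$. They say nothing once the number of voters or the decision rule is unrestricted. Moreover, $\sqrt n$ is the right answer for a nearby model: a recurrent network with $O(\sqrt n)$ threshold neurons can simulate any $n$-state DFA (Indyk, 1995).

Other related work concerns different models or special targets. The theory of prime languages studies intersections of unweighted DFAs (Kupferman and Mosheiff, 2015; Delb et al., 2026). Merrill et al. (2024) prove limitations of linear recurrences under precision and complexity assumptions. For random targets and real weights without a margin, we know of no earlier bound beyond counting.

### 1.2 Lower Bounds Via Hidden Groups

We show that some voter must have $\Omega(n)$ states. The proof has three parts.

First, a random DFA has a set of states on which words induce every permutation. A semialgebraic rule can follow these permutations only if the voters' matrices still determine them after reduction modulo a prime. This removes the real numbers without using a margin.

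Second, the simplicity of the alternating group forces a single voter to do the work. That voter has a subspace that moves with the permutation. This is a linear analogue of a theorem from Babai's (2016) graph isomorphism algorithm.

Third, we find $\Omega(n)$ prefixes and suffixes whose concatenations act in a triangular pattern, which we call a ladder. A ladder forces the voter's dimension to be large.

### 1.3 Outline of Paper

Section 2 fixes notation, and Section 3 states the main theorem. Section 4 proves two algebraic lemmas, which Section 5 uses to obtain a lower bound for every DFA with a ladder. Sections 6 and 7 construct ladders in random automata. Section 8 examines the restrictions in the theorem, and Section 9 lists open questions.

## 2. Preliminaries

The alphabet $\Sigma$ has a fixed number $k\ge2$ of letters, two of which are $a$ and $b$. A DFA $A$ has states $Q=\{1,\dots,n\}$, initial state $1$ and language $L(A)$. In a *random* DFA, each transition is uniform in $Q$ and each state accepts with probability $1/2$, all independently. We write *whp* for "with probability tending to one as $n\to\infty$". Implied constants may depend on $k$.

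The state reached from $q$ on the word $w$ is $qw$, and this notation extends to sets and tuples. The word $w$ *merges* $x$ and $y$ if $xw=yw$. Its *rank* is $|Qw|$, and its *fibers* are the sets $[q]_w=\{x:xw=qw\}$. It *induces* a map $f:R\to R$ if $qw=f(q)$ for all $q\in R$. The map that sends $x$ to $y$ and fixes everything else is written $[x\to y]$.

Matrices act on row vectors. A set of real matrices is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities in the entries.

## 3. Linear Machines

A *linear machine* over a field $\mathbb F$ consists of a monoid morphism $\rho:\Sigma^*\to\mathbb F^{d\times d}$ and a set $\Omega\subseteq\mathbb F^{d\times d}$. It recognizes the language $\{w:\rho(w)\in\Omega\}$.

The matrices $\rho(\sigma)$ are given in a common block triangular form, possibly with a single block. The diagonal blocks are themselves morphisms $\rho_1,\rho_2,\dots$, and the size of the largest is the *width* of the machine. The total dimension $d$ is finite but unrestricted.

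The machine is *admissible* if either $\mathbb F=\mathbb R$ and $\Omega$ is semialgebraic, or $\mathbb F$ is finite and $\Omega$ is arbitrary.

**Theorem 1** *For every $k\ge2$ there is $c>0$ such that the following holds whp for a random $n$-state DFA $A$. Every admissible linear machine that recognizes $L(A)$ has width at least $cn$.*

The transition matrices of $A$ give a machine of width $n$, so the order is optimal. The proof occupies Sections 4–7.

**Corollary 2** *Whp, the following hold for a random $n$-state DFA $A$.*

*(a) If membership in $L(A)$ is a semialgebraic function of the outputs of finitely many real weighted automata, one of them has at least $cn$ states.*

*(b) Every probabilistic automaton that recognizes $L(A)$ with a cutpoint, isolated or not, has at least $cn$ states.*

*(c) If a real recurrence $h\mapsto hM_\sigma+v_\sigma$ with block-diagonal matrices $M_\sigma$, followed by a thresholded ReLU network, recognizes $L(A)$, then some block has size at least $cn$.*

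**Proof** For (a), take the direct sum of the automata. Part (b) is a special case of (a). In (c), the affine terms add a $1\times1$ block to a triangular form, and ReLU networks are semialgebraic. ■

In particular, the Kontorovich–Nadler kernel $K_m$, whose features are the DFAs with at most $m$ states, does not separate $L(A)$ for $m<cn$. Neither does any polynomial kernel built on it.

## 4. Two Algebraic Lemmas

The first lemma says that signs cannot count modulo an odd number unless the eigenvalues involve roots of unity. Its proof is the usual dominant-term analysis of linear recurrences; compare Bell and Gerhold (2007).

**Lemma 3** *Let $X$ be a real square matrix whose nonzero eigenvalues generate a torsion-free group $\Gamma\le\mathbb C^\times$, and let $\ell\ge3$ be odd. For any finite family of real polynomials in the matrix entries, there are positive integers $i\not\equiv i'\pmod\ell$ such that each polynomial has the same sign ($+$, $0$ or $-$) at $X^i$ and $X^{i'}$.*

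**Proof** Let $f$ belong to the family. For large $j$ we have
$$f(X^{2j})=\sum_\mu c_\mu(j)\mu^j,$$
where the $c_\mu$ are polynomials and the $\mu$ are distinct squares of elements of $\Gamma$. If all $c_\mu$ vanish, the sign is eventually zero, and we discard $f$.

Since $X$ is real, $\Gamma$ is closed under conjugation. If $\mu=\nu^2$, its phase $\mu/|\mu|=\nu/\bar\nu$ therefore lies in $\Gamma$. So the phases, over all $f$, generate a free abelian group. Let $\theta=(\theta_1,\dots,\theta_t)$ be a basis. Keeping the terms of largest modulus, and among them those of largest degree, gives
$$f(X^{2j})=j^{d_f}r_f^{\,j}\bigl(T_f(\theta^j)+o(1)\bigr),$$
where $r_f>0$ and $T_f$ is a nonzero Laurent polynomial.

Choose a point $\xi$ of the $t$-dimensional torus at which no $T_f$ vanishes. By Kronecker's theorem, every residue class modulo $\ell$ contains a sequence $j\to\infty$ with $\theta^j\to\xi$. Along it, the sign of $f(X^{2j})$ is eventually that of $T_f(\xi)$. The classes $j\equiv0$ and $j\equiv1$ give the required exponents. ■

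The second lemma rests on the following result, which is part of Theorem 1.3.1(a) in the full version of Babai's paper.

**Theorem 4 (Babai, 2016)** *Let $G$ be a permutation group on $m$ points and let $\varphi:G\to\mathrm{Alt}(s)$ be a surjective homomorphism, where $s>\max\{8,2+\log_2m\}$. Then the stabilizer of some point is not mapped onto $\mathrm{Alt}(s)$.*

We also use standard facts about a finite group $H$ (Isaacs, 2008, Chapter 9). Its *components*, the subnormal quasisimple subgroups, commute with one another. If $E$ is their product and $\Phi$ is the Fitting subgroup, then $C_H(E\Phi)$ is abelian. Finally, the outer automorphism group of a finite quasisimple group is solvable. This is Schreier's conjecture, a consequence of the classification of finite simple groups. Feit and Tits (1978) carry out a related analysis of extensions of simple groups.

**Lemma 5** *Let a finite group $H$ act faithfully on a direct sum of modules $V_i$ over an algebraically closed field, each of dimension at most $m$. Let $\varphi:H\to\mathrm{Alt}(s)$ be a surjective homomorphism with kernel $K$, where $s\ge10+4\log_2^2m$. Then some $V_i$ has a subspace that is invariant under $K$ but not under $H$.*

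**Proof** Call a subgroup *full* if it maps onto $\mathrm{Alt}(s)$. Since that group is simple, a normal subgroup is either full or contained in $K$. Since it is perfect, the commutator of two full subgroups is full. Hence a finite intersection of full normal subgroups is full.

The elements that act trivially on all composition factors of the $V_i$ form a nilpotent group, which is not full. So the kernel of some composition factor lies in $K$. It suffices to show that $K$ is reducible on that factor, since the preimage of a proper nonzero $K$-submodule is the desired subspace.

We may therefore assume that $H$ is faithful and irreducible on $V$, with $\dim V\le m$. We suppose that $K$ is also irreducible and derive a contradiction, by induction on $\dim V$.

*The imprimitive case.* Suppose $H$ permutes the summands of a decomposition $V=U_1\oplus\dots\oplus U_t$ with $t\ge2$. Then $K$ is transitive on them, so each stabilizer $H_i$ is full. Put $B=\bigcap_iH_i$. If $B\le K$, the permutation group $H/B$ contradicts Theorem 4. Thus $B$ is full.

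The group $K\cap H_i$ is irreducible on $U_i$, because the $K$-translates of a proper submodule would span a proper submodule of $V$. By induction, the kernel $N_i$ of $H_i$ on $U_i$ is not contained in $K$, so it is full. The groups $B\cap N_i$ are then full and normal in $B$. Their intersection is both full and trivial, a contradiction.

*The primitive case.* By Clifford's theorem, $V$ is homogeneous under every normal subgroup. Every abelian normal subgroup therefore lies in the group $Z$ of scalars in $H$. In particular, $Z(\Phi)=Z$.

If $\Phi$ had nilpotency class $c\ge3$, the $(c-1)$st term of its lower central series would be abelian and noncentral. So $\Phi/Z$ is abelian. Representatives of its cosets are eigenvectors for conjugation by $\Phi$, with distinct characters. They are linearly independent in $\mathrm{End}(V)$, and hence
$$|\Phi/Z|\le m^2,\qquad |\mathrm{Aut}(\Phi/Z)|\le2^{4\log_2^2m}<s!/2.$$
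The kernel of the action of $H$ on $\Phi/Z$ is therefore full. Its quotient by $C_H(\Phi)$ embeds in the abelian group $\mathrm{Hom}(\Phi/Z,Z)$, so $C_H(\Phi)$ is full. Since $C_H(E\Phi)$ is abelian, $C_H(E)$ is not full.

Let $E_1,\dots,E_t$ be the components. An irreducible $E$-submodule of $V$ is faithful, and it is a tensor product of $t$ factors of dimension at least two. Thus $t\le\log_2m$ and $t!<s!/2$. The subgroup normalizing every $E_i$ is therefore full. Its quotient by $EC_H(E)$ embeds in $\prod_i\mathrm{Out}(E_i)$, which is solvable. So $EC_H(E)$ is full, and hence $E$ is full.

The components commute, so exactly one of them, say $E_1$, is full. It is then normal in $H$, and $[K,E_1]\le K\cap E_1\le Z(E_1)$. Since $E_1$ is perfect, the three subgroups lemma gives $[K,E_1]=1$. By Schur's lemma $E_1$ consists of scalars, a contradiction. ■

## 5. Ladders Force Large Blocks

Let $R$ be a set of states of a DFA, and suppose that some state of $R$ is reachable and that every permutation of $R$ is induced by a word. A *ladder of height* $N\ge2$ on $R$ consists of distinct states $x,y\in R$ and words $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_N$ such that, on $R$,
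$$\alpha_i\beta_j\ \text{ induces }\ \begin{cases}\text{the identity}&\text{if }i=j,\\ [x\to y]&\text{if }i<j.\end{cases}$$
Conjugating by permutations gives a ladder for every pair of distinct $x,y\in R$. Also, every map $R\to R$ is induced by a word, because $[x\to y]$ and the permutations generate all maps.

**Theorem 6** *Suppose $A$ has a ladder of height $N$ on a set $R$ of $s+1$ states, where $s\ge10+4\log_2^2N$. Suppose also that $R$ contains an accepting and a rejecting state. Then every admissible linear machine recognizing $L(A)$ has width at least $N$.*

**Proof** Suppose $(\rho,\Omega)$ recognizes $L(A)$ and has width less than $N$. Fix $o\in R$ and put $S=R\setminus\{o\}$. Let $M$ be the monoid of words that induce an even permutation of $S$, and let $\varphi:M\to\mathrm{Alt}(S)$ record that permutation.

For $q\in S$, choose a word $\pi_q$ leading from $1$ to $q$. Choose also a word $\tau_q$ that is accepted from $q$ and from no other state of $S$. For $w\in M$ and $q,q'\in S$,
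$$qw=q'\iff\rho(\pi_q)\rho(w)\rho(\tau_{q'})\in\Omega.\tag{1}$$
Thus $\rho(w)$ determines $\varphi(w)$. In the real case, the signs of finitely many fixed polynomials at $\rho(w)$ determine it.

*Step 1: linear dependences.* A 3-cycle $g=(x\,y\,z)$ of $S$ is the restriction to $S$ of the successive maps
$$[z\to o],\quad[y\to z],\quad[x\to y],\quad[o\to x].$$
Let $(\alpha^l_i,\beta^l_j)$, for $l=1,\dots,4$, be ladders for these maps. Consider the words
$$\alpha^1_{i_1}\beta^1_{j_1}\cdots\alpha^4_{i_4}\beta^4_{j_4}$$
in which either every $i_l=j_l$ or every $i_l<j_l$. They induce the identity and $g$ on $S$, respectively. Let $W\subset M$ be the finite set of these words, over all $g$.

We claim the following. Let $\psi$ be a matrix representation of $\Sigma^*$ of dimension less than $N$, over any field. For every subspace $X$ and every 3-cycle $g$, there is $w_0\in W$ with $\varphi(w_0)=1$ and
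$$X\psi(w_0)\subseteq\sum_{w\in W:\ \varphi(w)=g}X\psi(w).\tag{2}$$

To see this, put $X_0=X$. Given $X_{l-1}$, the partial sums of the $N$ spaces $X_{l-1}\psi(\alpha_i^l)$ cannot increase $N$ times. So for some $j_l$,
$$X_{l-1}\psi(\alpha^l_{j_l})\subseteq\sum_{i<j_l}X_{l-1}\psi(\alpha_i^l).$$
Put $X_l=\sum_{i<j_l}X_{l-1}\psi(\alpha^l_i\beta^l_{j_l})$. Then $X_{l-1}\psi(\alpha^l_{j_l}\beta^l_{j_l})\subseteq X_l$. Chaining these four inclusions gives (2).

*Step 2: a finite group.* For each diagonal block $\rho_i$, choose a word of $M$ that minimizes its matrix rank. Concatenate these words and take a power, obtaining $e\in M$ with $\varphi(e)=1$ and with minimal rank in every block.

Let the rows of $P_i$ be a basis of the row space of $\rho_i(e)$, omitting blocks where this space is zero. Let $P_i^+$ be a right inverse of $P_i$. By minimality, for every $w\in M$ there is an invertible matrix $h_i(w)$ with
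$$P_i\,\rho_i(we)=h_i(w)P_i.\tag{3}$$

Let $\mathcal O$ be the ring generated by the entries of the matrices $\rho(\sigma)$, $P_i$, $P_i^+$ and $h_i(w)^{\pm1}$ for $w\in W$. Let $\mathfrak p$ be a maximal ideal. Since $\mathcal O$ is finitely generated, $\mathcal O/\mathfrak p$ is a finite field, say of characteristic $p$. Bars denote reduction modulo $\mathfrak p$. If $\mathbb F$ is finite, then $\mathfrak p=0$.

Let $H$ be the finite group generated by the tuples
$$\bigl(\varphi(w),\bar h_1(w),\bar h_2(w),\dots\bigr),\qquad w\in W.$$
The first coordinate maps $H$ onto $\mathrm{Alt}(S)$, and we call its kernel $K$. Every element of $H$ is a product of generators, so it is represented by a word $v=w_1e\cdots w_je$ with all $w_l\in W$. The nonzero eigenvalues of $\rho(v)$ are those of the matrices $h_i(w_1)\cdots h_i(w_j)$.

*Step 3: the matrix coordinates are faithful.* Suppose not. The elements with trivial matrix coordinates then map onto $\mathrm{Alt}(S)$, by simplicity. Choose one of prime order $\ell\in\{3,5\}\setminus\{p\}$, represented by $v$.

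If $\mathbb F$ is finite, every eigenvalue of $\rho(v)$ is $0$ or $1$. Its powers are then eventually periodic with period a power of $p$. This contradicts (1), since $\varphi(v)$ has order $\ell$.

For $\mathbb F=\mathbb R$ we use the argument behind neat congruence subgroups (Borel, 1969). Let $\Gamma$ be the group generated by the nonzero eigenvalues of $\rho(v)$. The subring $\mathcal O[\Gamma]$ of $\mathbb C$ is integral over $\mathcal O$, so it has a prime ideal $\mathfrak P$ above $\mathfrak p$. Each nonzero eigenvalue is a root of a monic polynomial that reduces to a power of $t-1$. Hence every element of $\Gamma$ is $1$ modulo $\mathfrak P$.

If $\zeta\in\Gamma$ has prime order $r$, then
$$0=1+\zeta+\dots+\zeta^{r-1}\equiv r\pmod{\mathfrak P},$$
so $r=p$. The torsion subgroup of $\Gamma$ is therefore a finite $p$-group. After raising $v$ to a suitable power of $p$, we may assume that $\Gamma$ is torsion-free, and $\varphi(v)$ still has order $\ell$. Lemma 3 now contradicts (1).

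*Step 4: the contradiction.* Work over the algebraic closure of $\mathcal O/\mathfrak p$. By Step 3 and Lemma 5, for some $i$ there is a $K$-invariant subspace $U$ and a generator $w\in W$ with $U\bar h_i(w)\ne U$. Then $g=\varphi(w)$ is a 3-cycle, and all elements of $H$ above $g$ send $U$ to the same space.

Apply (2) with $\psi=\bar\rho_i$ and $X=U\bar P_i$, and multiply on the right by $\bar\rho_i(e)\bar P_i^+$. By (3),
$$U=U\bar h_i(w_0)\subseteq U\bar h_i(w).$$
The dimensions agree, so equality holds. This contradicts the choice of $w$. ■

## 6. Estimates for Random Automata

Put
$$J=\lceil\ln n\rceil,\qquad\lambda=J^{23},\qquad\Lambda=(2\lambda)^6.$$
The symbol $\omega$, with or without decorations, denotes a uniform word of length $\lambda$. We write $\mathbf P_\omega$ for probability over this word with the automaton fixed.

We use two ways of exploring the automaton. In a *forward exploration*, we start from $t$ distinct states and reveal, one at a time, edges leaving states already seen. An edge is a *collision* if its head has been seen before. In the revealed graph,
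$$\#\text{collisions}=\#\text{edges}-\#\text{vertices}+t.\tag{4}$$
If $t\le E$ and at most $E$ edges are revealed, a union bound gives
$$\mathbf P\{\text{at least }j\text{ collisions}\}\le(2E^2/n)^j.\tag{5}$$
This kind of counting goes back to Broder and Shamir (1987).

A *backward query* $(y,\sigma)$ reveals all the unrevealed $\sigma$-edges entering $y$. Suppose that at most $E\le n^{2/5}$ states have been seen and that the query is new. The number of edges found is binomial with parameters $n-O(E)$ and $1/(n-O(E))$. It is within $O(E/n)$ of Poisson(1) in total variation, and all the tails are new except with probability $O(E/n)$.

Consider an exploration that reveals forward edges first and then makes backward queries. In its *ideal model*, every state found is new and the backward counts are independent Poisson(1) variables. If the ideal model sees $O(n^{1/5})$ states in expectation, the two can be coupled with failure probability $O(n^{-1/5})$. This follows by taking $E=n^{2/5}$ and applying Markov's inequality.

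Let $\gamma_i$ be the probability that a Poisson(1) branching process survives $i$ generations. Then $\gamma_0=1$ and $\gamma_i=1-e^{-\gamma_{i-1}}$. The inequality $1-e^{-x}\le2x/(2+x)$ gives
$$\gamma_i\le2/(i+2).\tag{6}$$

**Lemma 7** *The following hold whp.*

*(a) For every $\ell\ge J$, all fibers of all words of length at most $\ell$ have size at most $\ell^6$.*

*(b) All but $n^{3/2}$ ordered pairs of states are merged by some word of length at most $\lambda$.*

*(c) If $\sqrt n\le|X|\le n/2000$, then $|X\cup Xa\cup Xb|\ge\frac32|X|$.*

*(d) Uniformly for $1\le t\le n^{1/5}$, every word of length $t$ has rank $O(n/t)$.*

**Proof** (a) If a word merges $\ell$ given states, their paths form a connected graph. By (4), it has at least $\ell-1$ collisions. The expected number of pairs consisting of a word and an $\ell$-set that it merges is therefore at most
$$2k^\ell n^\ell(2\ell^4/n)^{\ell-1}\le2n(2k\ell^4)^\ell.$$
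A fiber larger than $\ell^6$ supplies at least $\ell^{5\ell}$ such pairs. Apply Markov's inequality and sum over $\ell\ge J$.

(b) We follow the second moment argument of Martinsson (2023). Fix $x\ne y$ and put $\ell=3J$. For $w\in\Sigma^\ell$, let $I_w$ be the event that the paths from $x$ and $y$ end together and have no other repeated state. Its probability is $(1-O(\ell^2/n))/n$.

Condition on paths realizing $I_w$, and let $w'\ne w$. Reveal the path of $w'$ from $x$, and then the one from $y$. If the first has no collision, its endpoint is new. Then $I_{w'}$ requires the last edge of the second path to be newly revealed with that head, which has probability at most $1/n$.

If the first path has a collision, $I_{w'}$ requires another one. Indeed, the second path takes an unrevealed edge where $w'$ first differs from $w$, and it must end at a state already seen. Thus
$$\mathbf P\{I_{w'}\mid I_w\}\le1/n+O(\ell^4/n^2).$$
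Since $k^\ell\ge n^2$, Chebyshev's inequality bounds the probability that no $I_w$ occurs by $O(\ell^4/n)$. Apply Markov's inequality to the number of such pairs $(x,y)$.

(c) Let $x=|X|$ and $y=\lfloor3x/2\rfloor$. The probability of a violation at this size is at most
$$\binom ny2^y(y/n)^{2x}\le\bigl(2e(y/n)^{1/3}\bigr)^y\le0.6^y.$$
Sum over $x\ge\sqrt n$.

(d) Fix $w\in\Sigma^t$. Backward exploration and (6) show that a given state lies in $Qw$ with probability $O(1/t)$. So the expected rank is $O(n/t)$.

The rank of $w$ is the matrix rank of the product of its $t$ transition matrices. Changing one transition perturbs each factor by a matrix of rank at most one, and so changes the rank by at most $t$. By the bounded differences inequality (McDiarmid, 1989), the rank exceeds its mean by $Cn/t$ with probability at most $\exp(-2C^2n^{1/5}/k)$. For large $C$, a union bound over all words of length at most $n^{1/5}$ finishes the proof. ■

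The next lemma shows that a random word spreads every short tuple nearly uniformly, unless it merges two entries.

**Lemma 8** *Whp, for all $1\le t\le J^3$, all $\mathbf x\in Q^t$ and all $\mathbf y\in Q^t$ with distinct entries,*
$$\mathbf P_\omega\{\mathbf x\omega=\mathbf y\}\le(\Lambda/n)^t.$$

**Proof** Put $V=2kJ^9$, and let $d$ be least with $k^{d-1}>V$. By (5), whp the exploration to depth $d$ from any one state has at most one collision. It then contains a full tree of depth $d-1$, and hence more than $V$ states.

On this event, a walk that has visited at most $V$ states finds a new one in its next $d$ steps with probability at least $k^{-d}\ge1/(k^2V)$. Split $\omega$ into $V$ stretches. From any start, the probability that its path visits at most $V$ states is at most
$$V\exp\bigl(-\lfloor\lambda/(Vd)\rfloor/(k^2V)\bigr)=o\bigl(n^{-2J^3}\bigr).\tag{7}$$

Call $(\mathbf x;w_1,\dots,w_J)$, with $w_l\in\Sigma^\lambda$, a *witness* if:

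1. all the tuples $\mathbf xw_l$ equal one tuple $\mathbf y$ with distinct entries;
2. no word of length $J^5$ occurs at two different places in $w_1,\dots,w_J$;
3. each of the $tJ$ paths, from $x_i$ along $w_l$, visits more than $V$ states.

Suppose the lemma fails for $\mathbf x,\mathbf y$. Draw the $w_l$ independently from the words taking $\mathbf x$ to $\mathbf y$. These words have density at least $n^{-J^3}$. Condition 2 therefore fails with probability at most $(J\lambda)^2k^{-J^5}n^{2J^3}=o(1)$. By (7), condition 3 also fails with probability $o(1)$. So the number of witnesses is at least
$$\tfrac12k^{\lambda J}(\Lambda/n)^{tJ}.\tag{8}$$

We claim that the paths of a witness have at least $t(J-1)$ collisions. Suppose they have fewer. In their union, mark the $x_i$, the $y_i$, and all vertices with in-degree or out-degree at least two. The number of vertices with in-degree at least two is at most the number of collisions. By (4), the same holds for out-degree, since there are at most $t$ sinks.

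There are thus at most $2tJ$ marked vertices. They cut the graph into at most $2kJ^4$ directed arcs, and each path is a concatenation of arcs. By condition 3, each path uses an arc of length at least $J^5$.

That arc is traversed only once in total. By condition 2, a second traversal would occur at the same position of the same word. It would then merge two of the $x_i$, contrary to condition 1.

So each path has an edge of its own. The $t(J-1)$ differences between the paths $(x_i,w_l)$ and $(x_i,w_1)$, for $l\ge2$, are therefore independent in the cycle space. The graph has at most $t$ components, so (4) gives at least $t(J-1)$ collisions. This proves the claim.

Put $E=J^4\lambda$. By (5), the expected number of witnesses is at most
$$n^tk^{\lambda J}(2E^2/n)^{t(J-1)}.$$
Since $\Lambda\ge2e^3E^2$, its ratio to (8) is at most $2n^{-t}$. Apply Markov's inequality and sum over $t$. ■

Our last estimate shows that most states can be kept almost alone by some word of small rank.

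**Lemma 9** *For every $0<\varepsilon<1$ there is a constant $\kappa$ with the following property. Let $T=T(n)$ be polylogarithmic, with $T/\lambda\to\infty$. There is a set $\mathcal F\subseteq\Sigma^T$ of polylogarithmic size such that, whp, all but $\varepsilon n$ states $q$ have a word $w\in\mathcal F$ with*
$$|[q]_w|\le\kappa\qquad\text{and}\qquad\mathbf P_\omega\{[q]_{w\omega}=[q]_w\}\ge\tfrac12.\tag{9}$$

**Proof** Put $\delta=\varepsilon/4$, and fix $t_0$ with $\sum_{j>t_0}2^{-j}(j+2)^2\le\delta$. By (6),
$$\theta_j:=\prod_{t_0<i\le j}(1-\gamma_i)\ge(j+2)^{-2}.$$
Let $h$ be least with $k^h\theta_T\ge1/\delta$, and take $\mathcal F=\Sigma^ha^{T-h}$. Then $|\mathcal F|=O(T^2)$.

Reveal the paths from $q$ along the words of $\mathcal F$. In the ideal model they form a tree. To find the states that join the fiber of $q$ at step $i$ of a word, explore backward from the $i$th state of its path, along its first $i$ letters. The new members are the $i$th generation of this exploration. So, in the ideal model, the fiber grows at step $i$ with probability $\gamma_i$, and the increase has mean one. These increases are independent for distinct edges of the tree.

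Let $Z$ count the words of $\mathcal F$ with no growth after step $t_0$. In the ideal model, $\mathbf EZ=k^h\theta_T$ lies in $[1/\delta,k/\delta]$. Two distinct words whose longest common prefix has length $j$ both count with probability $\theta_T^2/\theta_j$. At most a fraction $k^{-j}$ of the pairs have this value of $j$. Hence
$$\operatorname{Var}Z\le\mathbf EZ+\delta(\mathbf EZ)^2,\qquad\mathbf P\{Z=0\}\le2\delta.$$

Put $\kappa=k^{t_0}(t_0+1)/\delta$. By Markov's inequality, some fiber of $q$ at step $t_0$ exceeds $\kappa$ with probability at most $\delta$. So with ideal probability at least $1-3\delta$, some word has no growth after step $t_0$ and has a fiber of size at most $\kappa$ at $q$.

The explorations from two different states have polylogarithmic expected size and are independent in the ideal model. The coupling and Chebyshev's inequality show that whp at least $(1-3\delta-o(1))n$ states have such a word.

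Finally, fix $w\in\mathcal F$ and $\omega$. The probability of no growth in steps $t_0+1,\dots,T$, followed by growth during $\omega$, is at most $2\lambda\theta_T/T+O(n^{-1/5})$. Averaged over $\omega$ and summed over $\mathcal F$, this is $o(1)$. By Markov's inequality, the second condition in (9) excludes only $o(n)$ further states whp. ■

## 7. Random Automata Have Tall Ladders

Fix a transition table satisfying Lemmas 7 and 8, with $n$ large. Put $D(x,y)=\mathbf P_\omega\{x\omega=y\omega\}$. By Lemma 7(a), for every state $x$ and every word $\zeta$ of length at most $\lambda$, including the empty word,
$$\sum_yD(x\zeta,y\zeta)\le\Lambda.\tag{10}$$

A *configuration* is a sequence of nonempty sets of states, called its classes. A tuple is a configuration of singletons.

The *load* of a configuration is the number of pairs of states taken from different classes. Its *risk* is the probability that $\omega$ merges such a pair. The risk is at most the sum of $D$ over these pairs, and it equals one if two classes intersect. A configuration is *safe* if its risk is at most $1/2$ and its load is at most $n/(1000\Lambda^5)$. Applying a word cannot increase the load.

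For states $x,y$, let $\zeta(x,y)$ be a shortest merging word if one of length at most $\lambda$ exists. Otherwise let it be the empty word.

**Lemma 10** *Let $x$ and $y$ lie in the same class of a safe configuration, where $x=y$ is allowed. With probability at least $1/3$, the word $\omega\,\zeta(x\omega,y\omega)$ merges $x$ and $y$ and yields a configuration of risk at most $1/8$.*

**Proof** By Lemmas 7(b) and 8, the word fails to merge $x$ and $y$ with probability at most $n^{3/2}(\Lambda/n)^2=o(1)$. Let $\mathcal E$ be the event that $\omega$ keeps the classes disjoint. It has probability at least $1/2$.

Take states $u,v$ from different classes, named so that $v$ is outside the class of $x$. On $\mathcal E$, the state $v\omega$ differs from $x\omega$, $y\omega$ and $u\omega$. These last three states have five possible patterns of equalities.

A pattern with $t-1$ distinct values, where $2\le t\le4$, has at most $n^{t-1}$ realizations. Each realization determines $\zeta$. Together with any given value of $v\omega$ outside it, it has probability at most $(\Lambda/n)^t$. Summing over $v\omega$ by (10) gives
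$$\mathbf E\bigl[\mathbb 1_{\mathcal E}\,D(u\omega\zeta,v\omega\zeta)\bigr]\le5\Lambda^5/n.$$
The expectation of $\mathbb 1_{\mathcal E}$ times the new risk is therefore at most $1/200$. By Markov's inequality, the probability of success is at least $1/2-1/25-o(1)$. ■

**Lemma 11** *For every $r\le\sqrt n/\Lambda^3$ there is a safe tuple $(o_1,\dots,o_r)$ with the following property. For each safe configuration $(X_1,\dots,X_t)$ with $t\le r$, some word sends all of $X_i$ to $o_i$ for every $i$. In particular, $o_1$ is reachable, and every permutation of the $o_i$ is induced by a word.*

**Proof** Repeated use of Lemma 10 takes any safe configuration to a tuple of risk at most $1/8$. Such a tuple extends to a safe $r$-tuple, since appending uniform states adds at most $r^2\Lambda/n=o(1)$ to the expected risk. In particular, safe $r$-tuples exist. It suffices to find one that is reachable from all of them.

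Let $\mathbf u,\mathbf v$ be safe $r$-tuples, and let $\omega,\omega'$ be independent. By Lemma 10 with $x=y$, both $\mathbf u\omega$ and $\mathbf v\omega'$ have risk at most $1/8$ with probability at least $1/9$. By Lemma 8 and (10),
$$\mathbf E\sum_{i,j}D(u_i\omega,v_j\omega')\le r^2\Lambda^2/n=o(1).$$
For some outcome, the classes $\{u_i\omega,v_i\omega'\}$ therefore form a safe configuration. Collapsing it gives a safe tuple reachable from both $\mathbf u$ and $\mathbf v$. Induction over the finitely many safe $r$-tuples gives one reachable from all of them.

For the last sentence, apply the property to the tuple $(1)$ and to the rearrangements of $(o_1,\dots,o_r)$. ■

**Theorem 12** *Let $s=10+\lceil4\log_2^2n\rceil$. There is $c>0$ such that whp a random transition table has a ladder of height between $cn$ and $n$ on a set of $s+1$ states.*

**Proof** Apply Lemma 11 with $r=2s$, and put $R=\{o_1,\dots,o_{s+1}\}$. We construct a ladder for $[o_{s+1}\to o_s]$.

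*Step 1: moving one state while the others stay in place.* By Lemma 10, the image of $(o_1,\dots,o_{2s})$ under $\omega$ has risk at most $1/8$ with probability at least $1/3$. By Lemma 8, there are at least $\frac13(n/\Lambda)^{2s}$ such images. At least $\frac13(n/\Lambda^2)^s$ of them share their first half, which we call $\mathbf u=(u_1,\dots,u_s)$.

Let $X$ be the set of states occurring in their second halves. Then $|X|\ge n/(2\Lambda^2)$. Since the $o_i$ can be permuted freely, for every $x\in X$ some word takes $(o_1,\dots,o_{s+1})$ to $(\mathbf u,x)$.

*Step 2: reaching linearly many positions.* Let $\mathcal V$ be the set of words over $\{a,b\}$ of length at most $\lceil\log_{3/2}(2\Lambda^3)\rceil$. Its size is polylogarithmic. Apply Lemma 9 with $\varepsilon=1/4000$ and $T=s|\mathcal V|\Lambda^6$, obtaining $\kappa$ and $\mathcal F$, and assume its conclusion.

For a random word $\omega_0$, put
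$$Y=X\omega_0\mathcal V,\qquad C_l=u_l\omega_0\mathcal V,\qquad C=C_1\cup\dots\cup C_s.$$
Lemma 7(a) gives $|X\omega_0|\ge n/(2\Lambda^3)$, and then Lemma 7(c) gives $|Y|\ge n/2000$. For every $q\in Y$, some word $\alpha(q)$ sends $o_{s+1}$ to $q$ and sends $o_l$ into $C_l$ for each $l\le s$.

With probability at least $7/8$, the entries of $\mathbf u\omega_0$ are distinct. For any two words $z,z'$ of polylogarithmic length, Lemma 7(a) shows that at most $n^{1+o(1)}$ pairs $(x,y)$ satisfy $xz=yz'$. By Lemma 8, for $l\ne l'$, the pair $(u_l\omega_0,u_{l'}\omega_0)$ is such a pair with distinct entries with probability at most $n^{-1+o(1)}$.

Take $z=vw\omega$ and $z'=v'w\omega$. Average over $\omega$, and sum over $l\ne l'$, over $v,v'\in\mathcal V$ and over $w\in\mathcal F$. By Markov's inequality, we can fix $\omega_0$ so that
$$(C_1w,\dots,C_sw)\text{ has risk }o(1),\text{ uniformly for }w\in\mathcal F.\tag{11}$$

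*Step 3: isolating a position.* At least $n/4000$ states $q\in Y$ have a word $w_q\in\mathcal F$ satisfying (9). For each of them, let
$$\mathcal P_q=(C\cup\{q\})w_q\times Qw_q.$$
By Lemma 7(d) and the choice of $T$, we have $|\mathcal P_q|=O(n/\Lambda^6)$. Draw one word $\omega$, and say that $q$ *succeeds* if:

1. $|[q]_{w_q\omega}|\le\kappa$;
2. the sets $C_lw_q\omega$ are pairwise disjoint;
3. the sum of $D(x\omega,y\omega)$ over the pairs $(x,y)\in\mathcal P_q$ with $x\omega\ne y\omega$ is at most $1/2$.

The first event has probability at least $1/2$ by (9). The second has probability $1-o(1)$ by (11). By Lemma 8 and (10), each pair contributes at most $\Lambda^3/n$ to the expectation of the sum. So the third event also has probability $1-o(1)$.

We can therefore fix $\omega$ so that at least $n/12000$ states succeed. Discard every $q$ such that $qw\omega\in Cw\omega$ for some $w\in\mathcal F$. By Lemma 7(a), this removes only polylogarithmically many states.

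For a remaining $q$, write $z_q=w_q\omega$. Partition $Qz_q$ into the $s+1$ classes
$$C_1z_q,\quad\dots,\quad C_{s-1}z_q,\quad B_q,\quad\{qz_q\},$$
where $B_q$ consists of all the other states of $Qz_q$. Note that $B_q\supseteq C_sz_q$. Every pair from different classes is, in some order, the image of a pair in $\mathcal P_q$. So this configuration is safe. Let $\beta(q)$ be $z_q$ followed by a word from Lemma 11 that sends these classes to $o_1,\dots,o_{s+1}$.

*Step 4: the ladder.* Put $N=\lfloor n/(13000\kappa)\rfloor$. Choose remaining states $q_N,q_{N-1},\dots,q_1$ in this order. After choosing $q_j$, delete its fiber under $z_{q_j}$, which has at most $\kappa$ elements. Set $\alpha_i=\alpha(q_i)$ and $\beta_j=\beta(q_j)$.

Every word $\alpha_i\beta_j$ fixes $o_1,\dots,o_s$. If $i=j$, it also fixes $o_{s+1}$. If $i<j$, then $q_iz_{q_j}\in B_{q_j}$, so it sends $o_{s+1}$ to $o_s$. ■

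**Proof** [of Theorem 1] The set $R$ in Theorem 12 depends only on the transitions, and its size tends to infinity. So whp it contains both an accepting and a rejecting state. Apply Theorem 6. ■

## 8. Inherent Limitations

Over the reals, some restriction on the decision rule is necessary. Number the letters $1,\dots,k$. The recurrence $h\mapsto(k+1)h+\sigma$ has width one and records the whole input, so an arbitrary rule could recognize any language from it.

Finite sets are semialgebraic, so the same machine admissibly fits any finite sample. Theorem 1 therefore has to concern strings of unbounded length. It is also compatible with learning random automata in polynomial time from uniform examples (Cheng, 2026).

Finally, it matters that each block's update depends only on the current letter. In a *cascade*, the transitions of a component may also depend on the states of earlier components, and acceptance depends on all the final states. Cascades do give a polynomial saving.

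**Theorem 13** *The following hold whp for a random $n$-state DFA $A$.*

*(a) The language $L(A)$ is recognized by a cascade of $\lfloor n^{1/5}\rfloor$ automata with $k+1$ states each and one automaton with $O(n^{4/5})$ states.*

*(b) Every cascade of finite automata recognizing $L(A)$ has a component with at least $\sqrt n/(\log n)^{O(1)}$ states.*

**Proof** (a) The first $t=\lfloor n^{1/5}\rfloor$ components form a shift register holding the last $t$ letters, padded with blanks. If a blank remains, the register determines the state of $A$. Otherwise it holds a word $u$ of length $t$, and the state lies in $Qu$. By Lemma 7(d), this set has size $O(n^{4/5})$. The last component stores the position of the state in this set. Its update is determined by the register and the next letter.

(b) Apply Lemma 11 with $r=\lfloor\sqrt n/\Lambda^3\rfloor$. Whp the $o_i$ include an accepting and a rejecting state. Since all their permutations are induced, they are reachable and pairwise distinguishable. So $\mathrm{Alt}(r)$ divides the syntactic monoid of $L(A)$, meaning that it is a quotient of a subsemigroup.

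A finite simple group that divides the transition monoid of a cascade divides that of a component (Krohn and Rhodes, 1965). If that component has $m$ states, then $m!\ge r!/2$, and so $m\ge r$. ■

## 9. Discussion

For a typical automaton, voting reduces the number of states by at most a constant factor. Real weights, vanishing margins and semialgebraic decision rules do not change this, although composition in series does. Theorem 6 uses no randomness, so it applies to any explicit language in which a ladder can be found.

Several questions remain.

1. What is the best constant in Theorem 1? Is the least width asymptotic to the size of the minimal DFA?
2. Does the theorem hold for decision rules that use exponentials, such as Gaussian kernels or sigmoid networks? The semialgebraic assumption enters only through (1) and Lemma 3.
3. What is the true exponent for cascades? Theorem 13 places it between $1/2$ and $4/5$.
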